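\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\biboptions{comma,round,authoryear}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bF}{\bar F}
\newcommand{\bG}{\bar G}

\begin{document}
\begin{frontmatter}
\title{\textbf{The Bivariate Excess Wealth Transform Determines Absolutely Continuous Lifetime Distributions up to Translation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bivariate excess wealth transform (BEWT) of Sunoj and Babu describes two families of conditional distributions, each member up to an unknown shift. The available uniqueness theorem fixes these shifts through an assumption on the support. We show that no such assumption is needed: two non-negative absolutely continuous random vectors with finite means and the same BEWT have distributions that differ by a translation. More generally, besides finite means it is enough that the marginals are continuous, one coordinate is bounded below, and neither distribution puts mass on an increasing curve. Examples show that neither of the last two conditions can be dropped. We deduce a characterization of independence and an extension to higher dimensions. For non-negative vectors with continuous marginals and continuous conditional quantile functions, we also prove that the weighted empirical BEWT is strongly consistent, locally uniformly in both arguments, under first moments and a weighted law of large numbers.
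\end{abstract}

\begin{keyword}
Excess wealth transform \sep Conditional quantile function \sep Characterization \sep Functional equation \sep Weighted empirical estimation
\end{keyword}
\end{frontmatter}

\section{Introduction}

Measures of variability are designed to ignore location. For a single distribution, the loss is one constant. When such a measure is applied to a family of conditional distributions, a constant is lost for every conditioning level, and it is no longer clear that the joint distribution can be recovered. We study this question for the excess wealth transform (EWT) of \citet{fp98} and \citet{ss98}. For an integrable random variable with survival function $\bF$ and quantile function $Q$, it is
\begin{equation}\label{ewt}
W(u)=\int_{Q(u)}^\infty \bF(x)\,dx=\int_u^1Q(p)\,dp-(1-u)Q(u),\qquad 0<u<1 .
\end{equation}
The EWT is used in reliability, insurance and the study of inequality. See \citet{ll23} for references and for univariate inference.

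Building on the bivariate quantile functions of \citet{vn19}, \citet{sb26} defined the bivariate excess wealth transform (BEWT) of $(X_1,X_2)$ as the pair of EWTs of $(X_1\mid X_2>Q_2(u_2))$ and $(X_2\mid X_1>Q_1(u_1))$. Their Theorem 4.2 states that the BEWT determines a non-negative absolutely continuous distribution, provided that its distribution function is strictly increasing in each argument, its quantile functions start at zero and its conditional quantile functions are absolutely continuous. The proof integrates a conditional quantile density, starting from zero at every conditioning level. Thus all the lost constants are supplied by the hypothesis. This excludes, for instance, ordered lifetimes, or a total observed together with one of its parts. In a similar way, \citet{shs26} recover conditional quantile functions from a vector-valued Lorenz surface with the help of the conditional means. Conditioning on exceedances is also the basis of the conditional survival models of \citet{acs99} and \citet{la25}, where the conditional laws are taken from a prescribed family.

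In the present study the conditional laws are arbitrary and none of their locations is given. The main result, Theorem~\ref{main}, shows that the BEWT determines the distribution up to translation among \emph{all} non-negative absolutely continuous vectors with finite means. Since the BEWT is translation invariant, no stronger conclusion is possible. In fact only one coordinate need be bounded below, and absolute continuity can be weakened to continuity of the marginals together with absence of mass on increasing curves. Uniqueness fails if either the lower bound or the condition on curves is removed.

The proof uses the two components of the BEWT together. Two different distributions with the same marginals and the same BEWT produce an area-preserving map of the plane, composed of two shears, that leaves a survival function invariant. We show that the invariance forces the shears to be real analytic on a dense open set, and that this conflicts with their vanishing below the support. The idea of obtaining analyticity by rewriting a functional equation as an elliptic system is known. \citet{pi02}, who credits Joly and Rauch, uses it for linear equations with given rational inner functions, and \citet{ja05} develops the general regularity theory. In our equation the unknown functions are composed with one another, and the inner functions need not be in general position. Maps of this kind that possess an invariant also occur in discrete integrable systems \citep{su89}.

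The paper is arranged as follows. Section 2 gives the definitions and three examples. Section 3 derives properties of two vectors with a common BEWT, and Section 4 contains the analyticity lemmas. The characterization theorem and its consequences are proved in Section 5. Section 6 strengthens the consistency theorem of \citet{sb26}.

\section{The transform and some illustrations}

Let $X=(X_1,X_2)$ have survival function $\bF(x,y)=P(X_1>x,X_2>y)$, finite means, and continuous marginal distribution functions $F_i=1-\bF_i$. Write $Q_i$ for the marginal quantile functions and $r_i\le\infty$ for the right endpoints.

\begin{defi}[\citealp{sb26}]
For $u_1,u_2\in(0,1)$, let $Q_{12}(\cdot,u_2)$ and $W_{12}(\cdot,u_2)$ be the quantile function and the EWT of $(X_1\mid X_2>Q_2(u_2))$. Let $Q_{21}(u_1,\cdot)$ and $W_{21}(u_1,\cdot)$ be those of $(X_2\mid X_1>Q_1(u_1))$. The BEWT of $X$ is the pair $(W_{12},W_{21})$ on $(0,1)^2$.
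\end{defi}

\begin{defi}
The class $\cR$ consists of the random vectors in $\R^2$ with finite means and continuous marginals such that
\[
P\bigl(X_2=\varphi(X_1)\bigr)=P\bigl(X_1=\varphi(X_2)\bigr)=0
\]
for every continuous non-decreasing $\varphi:\R\to\R$.
\end{defi}

Every absolutely continuous vector with finite means is in $\cR$. The class is closed under translation, exchange of the coordinates, and conditioning on an event of positive probability. We shall use the following standard fact.

\begin{lem}\label{uni}
Two integrable random variables have the same EWT if and only if their distributions differ by a translation.
\end{lem}

\begin{proof}
Let $D$ be the difference of the quantile functions. By \eqref{ewt}, the EWTs agree if and only if $(1-u)D(u)=\int_u^1D(p)\,dp$ on $(0,1)$. Constants satisfy this equation. Conversely, a solution is continuous, hence $C^1$, and differentiation gives $D'=0$.
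\end{proof}

The first example shows that the inversion of \citet{sb26} does not extend to general supports, and that one component of the BEWT is not enough.

\begin{ex}
Let $E_1,E_2$ be independent standard exponential variables and $X=(E_1+E_2,E_2)$. By lack of memory, $(X_1\mid X_2>y)$ has the law of $y+X_1$ for $y\ge0$. Both marginals start at zero, but $Q_{12}(0+,u_2)=-\log(1-u_2)$. Moreover, $X$ has the same $W_{12}$ as the vector with the same marginals and independent coordinates.
\end{ex}

In the next two examples even the whole BEWT fails to determine the distribution.

\begin{ex}\label{exsing}
Let $Z>0$ have finite mean and a survival function $g$ that is convex on $[0,\infty)$. Put $X=(Z,Z)$, and let $Y$ have the Schur-constant survival function $g(x+y)$, $x,y\ge0$ \citep[see][]{ns14}. For $y\ge 0$ with $g(y)>0$, both $(X_1-y\mid X_2>y)$ and $(Y_1\mid Y_2>y)$ have survival function $g(x+y)/g(y)$, $x\geq0$. By symmetry and Lemma~\ref{uni}, $X$ and $Y$ have the same BEWT. In particular, two independent standard exponential variables have the same BEWT as two identical ones.
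\end{ex}

\begin{ex}\label{exunb}
Taking logarithms in Gumbel's bivariate exponential distribution gives the absolutely continuous family
\[
\bF_\theta(x,y)=\exp\{-e^x-e^y-\theta e^{x+y}\},\qquad (x,y)\in\R^2,\quad 0\le\theta\le1 .
\]
Its marginals have finite means and do not depend on $\theta$. The law of $(X_1\mid X_2>y)$ is that of $X_1-\log(1+\theta e^y)$, and symmetrically for $X_2$. Hence all members have the same BEWT.
\end{ex}

\section{Properties of vectors with a common BEWT}

Let $X,Y\in\cR$ have survival functions $\bF,\bG$. We call $(X,Y)$ a \emph{matched pair} if $X$ and $Y$ have the same marginals and there are continuous functions $a$ on $(-\infty,r_2)$ and $b$ on $(-\infty,r_1)$ such that
\begin{equation}\label{shift}
\begin{aligned}
\bG(x,y)&=\bF(x+a(y),\,y), && x\in\R,\ y<r_2,\\
\bG(x,y)&=\bF(x,\,y+b(x)), && x<r_1,\ y\in\R .
\end{aligned}
\end{equation}
Exchanging $X$ and $Y$ changes the signs of $a$ and $b$. If $F_2(y)=0$, then $\bF_1=\bF_1(\cdot+a(y))$, so $a(y)=0$. Likewise $b(x)=0$ if $F_1(x)=0$.

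\begin{lem}\label{match}
If $X,Y\in\cR$ have the same BEWT and $E(X)=E(Y)$, then $(X,Y)$ is a matched pair.
\end{lem}

\begin{proof}
By Lemma~\ref{uni}, corresponding conditional laws agree after centering at their means. Letting the conditioning level decrease to zero shows that the marginals agree. If $0<F_2(y)<1$, the events $\{X_2>y\}$ and $\{X_2>Q_2(F_2(y))\}$ coincide almost surely, and the same is true for $Y_2$. The first equation therefore holds with
\[
a(y)=E(X_1\mid X_2>y)-E(Y_1\mid Y_2>y),
\]
and it holds trivially when $F_2(y)=0$. The function $a$ is continuous by dominated convergence. The second equation is obtained in the same way.
\end{proof}

We now bring a hypothetical counterexample to a standard form.

\begin{lem}\label{normal}
Suppose that there is a matched pair with $\bF\ne\bG$ and with one coordinate bounded below. Then there are a matched pair and a number $0<\delta<\min(r_1,r_2)$ such that
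\begin{enumerate}
\item[(i)] $X_1,X_2>0$ almost surely, so that $a=b=0$ on $(-\infty,0]$;
\item[(ii)] $a>0$ and $b>0$ on $(0,\delta)$;
\item[(iii)] $\bF_1$ and $\bF_2$ are convex and strictly decreasing on $(0,\delta)$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Conditioning at a zero.} Suppose that $a(y_*)=0$. Then $(X\mid X_2>y_*)$ and $(Y\mid Y_2>y_*)$ form a matched pair, with functions $a(y\vee y_*)$ and the restriction of $b$. Indeed $\bG(\cdot,y_*)=\bF(\cdot,y_*)$, so the marginals agree. The first equation of \eqref{shift} is immediate, and the second follows from
\[
\bG(x,y\vee y_*)=\min\{\bF(x,y+b(x)),\bF(x,y_*)\}=\bF\bigl(x,(y+b(x))\vee y_*\bigr).
\]
In the same way we may condition the first coordinate to exceed a zero of $b$.

Assume, as we may, that $X_2$ is bounded below. Then $a$ vanishes on a left half-line, but not identically. A component of $\{a\neq0\}$ has a finite left endpoint, which is a zero of $a$. Condition at this zero, translate it to the origin, and exchange $X$ and $Y$ if necessary. We now have $X_2,Y_2>0$ almost surely and $a>0$ on some interval $(0,\delta)$.

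\emph{Convexity.} Since $\bF(x,b(x))=\bG(x,0)=\bF_1(x)$, monotonicity gives
\begin{equation}\label{flat}
\bF(x,y)=\bF_1(x),\qquad x<r_1,\quad y\le b(x).
\end{equation}
Consequently, for $y<r_2$,
\begin{equation}\label{flatG}
\bG(x,y)=\bF_1(x+a(y))\qquad\text{if } x+a(y)<r_1\text{ and } y\le b(x+a(y)).
\end{equation}
On a compact subinterval of $\{b>0\}$ this applies for all small $y>0$, uniformly in $x$. With $h=a(y)$, the inequality $P(x<Y_1\le x+h)\ge P(x<Y_1\le x+h,\,Y_2>y)$ then reads
\[
\bF_1(x)-\bF_1(x+h)\ge\bF_1(x+h)-\bF_1(x+2h).
\]
Here $h$ takes all sufficiently small positive values. As $\bF_1$ is continuous, it is convex on every component of $\{b>0\}$.

\emph{The other coordinate.} Fix $y\in(0,\delta)$, and let $x$ be the largest solution of $\bF(x,y)=\bF_2(y)/2$. Then
\[
\bF(x,y+b(x))=\bF(x+a(y),y)<\bF(x,y),
\]
so $b(x)>0$. By the choice of $x$, the function $\bF_1$ is not constant on the component $J$ of $\{b>0\}$ containing $x$. A bounded, convex, non-increasing function on a left half-line is constant. Hence $J$ has a finite left endpoint, which is a zero of $b$. Condition at this zero and translate it to the origin. The new $r_2$ is still positive, so (i) and (ii) hold for a smaller $\delta$.

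The convexity argument now applies to both coordinates. If $\bF_2(y)=1$ for some $y\in(0,\delta)$, then $a(y)=0$, contrary to (ii). Thus $\bF_2<1=\bF_2(0)$ on $(0,\delta)$, and by convexity $\bF_2$ is strictly decreasing to the right of zero. The same holds for $\bF_1$. A further reduction of $\delta$ gives (iii).
\end{proof}

The condition on increasing curves enters only through the next lemma. Note that in Example~\ref{exsing} one has $a(y)=\max(y,0)$, which has a corner.

\begin{lem}\label{C1}
For a pair as in Lemma~\ref{normal} there is $\varepsilon\in(0,\delta)$ such that $a$ and $b$ are $C^1$ on $(-\infty,\varepsilon)$ and $a',b'>0$ on $(0,\varepsilon)$. In particular, $a'(0)=b'(0)=0$.
\end{lem}

\begin{proof}
For fixed $x\in(0,\delta)$ and small $y$, \eqref{flatG} shows that $\bF_1(x+a(y))$ is non-increasing in $y$. Hence $a$ is non-decreasing near zero, and by symmetry so is $b$. Reduce $\delta$ so that both are non-decreasing on $(-\infty,\delta)$. It suffices to prove the lemma for $a$. Let $f$ be the right derivative of $F_1$, which is positive and non-increasing on $(0,\delta)$.

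Choose $0<z<z'<\delta$ with $b(z)<b(z')$, and then $\varepsilon>0$ with
\[
\varepsilon\le b(z')-b(z),\qquad 2\varepsilon<\min\{\delta,b(z)\},\qquad z'+a(2\varepsilon)<\delta .
\]
By \eqref{shift} and \eqref{flatG}, $\bF(x,b(x)+y)=\bF_1(x+a(y))$ for $x\in[z,z']$ and $y\le2\varepsilon$. Therefore, for $z\le x\le x'\le z'$, $h=b(x')-b(x)$ and $y<y'\le2\varepsilon$,
\begin{multline}\label{rect}
P\bigl(x<X_1\le x',\ b(x)+y<X_2\le b(x)+y'\bigr)\\
=\int_{a(y)}^{a(y')}f(x+t)\,dt-\int_{a(y-h)}^{a(y'-h)}f(x'+t)\,dt .
\end{multline}
This is non-negative. With $C=f(z)/f(z'+a(2\varepsilon))$ we obtain
\[
a(y'-h)-a(y-h)\le C\{a(y')-a(y)\},\qquad 0\le h\le\varepsilon .
\]
For $y<y'\le\varepsilon$, apply this to $(y,y')$ and to $(y+h,y'+h)$, and average over $h$. The result is
\begin{equation}\label{lip}
\frac1{C\varepsilon}\int_y^{y'}a(t)\,dt\le a(y')-a(y)\le\frac C\varepsilon\int_y^{y'}\{a(t+\varepsilon)-a(t)\}\,dt .
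\end{equation}
So $a$ is Lipschitz on $(-\infty,\varepsilon]$.

Fix $y_*<\varepsilon$. Uncountably many $x\in[z,z')$ satisfy $b(x')>b(x)$ for all $x'\in(x,z']$. Choose one for which $f$ is continuous at $x+a(y_*)$. Given $\lambda>1$, there are $\bar x\in(x,z']$, $m>0$ and an open interval $I\subset(-\infty,\varepsilon)$ around $y_*$, of length less than $H=b(\bar x)-b(x)$, such that
\[
m\le f(x''+a(y))\le\lambda m,\qquad x''\in[x,\bar x],\ y\in I .
\]
By \eqref{rect}, $a'(\eta)\le\lambda a'(\eta')$ whenever $\eta<\eta'$ are points of differentiability in $I$. On either side of $y_*$, the upper limit of $a'$ is thus at most $\lambda$ times its lower limit. As $\lambda>1$ is arbitrary, $a'$ has left and right limits $\alpha_-\le\alpha_+$ at $y_*$ along the points of differentiability. Since $a$ is Lipschitz, these limits are also its one-sided derivatives at $y_*$.

Suppose that $\alpha_-<\alpha_+$, and take $\lambda$ with $\lambda\alpha_-<\alpha_+$. Divide $[x,\bar x]$ into $n$ intervals on each of which $b$ increases by $h=H/n$. Apply \eqref{rect} to each of them, with $y=y_*$ and $y'=y_*+h$, and add. For large $n$ this gives
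\begin{multline*}
P\bigl(x\le X_1\le\bar x,\ |X_2-b(X_1)-y_*|\le h\bigr)\\
\ge nm\bigl[a(y_*+h)-a(y_*)-\lambda\{a(y_*)-a(y_*-h)\}\bigr].
\end{multline*}
The right side tends to $mH(\alpha_+-\lambda\alpha_-)>0$. Hence $X$ puts positive mass on the graph of $b+y_*$ over $[x,\bar x]$, which contradicts $X\in\cR$.

Thus $\alpha_-=\alpha_+$ at every $y_*<\varepsilon$, and $a$ is $C^1$. The first inequality in \eqref{lip} gives $a'\ge a/(C\varepsilon)>0$ on $(0,\varepsilon)$.
\end{proof}

\section{Analyticity in compositions of shears}

In this section all statements are local, and analytic means real analytic. We use two classical results.
\begin{enumerate}
\item[(E1)] Let $L=A_1\partial_1+A_2\partial_2$ have constant real matrix coefficients, with $A(\zeta)=\zeta_1A_1+\zeta_2A_2$ injective for every real $\zeta\ne0$. Then $\|D\phi\|_{L^4}\le C\|L\phi\|_{L^4}$ for compactly supported $\phi\in C^1$, and $[D\phi]_{1/2}\le C[L\phi]_{1/2}$ for compactly supported $\phi\in C^{1,1/2}$. Here $[\,\cdot\,]_{1/2}$ is the H\"older seminorm. These are the $L^p$ and H\"older estimates for singular integrals, applied to the smooth multipliers $\zeta_j(A^{T}A)^{-1}A^{T}$, which are homogeneous of degree zero \citep{mo66,st70}.
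\item[(E2)] A $C^{2,1/2}$ solution of an analytic nonlinear second-order system is analytic if the system is strongly elliptic along that solution \citep{mo58}.
\end{enumerate}
The first lemma is a standard consequence of these results. We include the argument because our system is overdetermined.

\begin{lem}\label{ell}
Let $v$ be a vector-valued $C^1$ solution of an analytic system $\mathcal G(w,v,Dv)=0$ near $p\in\R^2$. Let $A_j=\partial\mathcal G/\partial(\partial_jv)$, evaluated along $v$ at $p$. If $A(\zeta)$ is injective for every real $\zeta\neq0$, then $v$ is analytic near $p$.
\end{lem}

\begin{proof}
Let $q_h$ be a difference quotient of $v$ with step $h$ in a coordinate direction. Put $\phi_h=\chi q_h$, where $\chi$ is a smooth cutoff equal to one near $p$ and supported in the disc of radius $r$ about $p$. Subtracting the equations at the two points gives
\[
L\phi_h=B_hD\phi_h+g_h .
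\]
Here $g_h$ is bounded uniformly in $h$, and $\sup|B_h|$ over the disc is arbitrarily small when $r$ and $h$ are small. By (E1), $\|D\phi_h\|_{L^4}$ is bounded. Thus $v\in W^{2,4}\subset C^{1,1/2}$ near $p$.

On a smaller disc, $B_h$ and $g_h$ are now bounded in $C^{1/2}$, and
\[
[B_hD\phi_h]_{1/2}\le\bigl(\sup|B_h|+(2r)^{1/2}[B_h]_{1/2}\bigr)[D\phi_h]_{1/2}.
\]
For small $r$, (E1) bounds $[D\phi_h]_{1/2}$, so $v\in C^{2,1/2}$ near $p$. Finally, $v$ solves the analytic second-order system $\sum_jA_j^T\partial_j\{\mathcal G(w,v,Dv)\}=0$. Its principal symbol at $p$ is the positive definite matrix $A(\zeta)^TA(\zeta)$, so (E2) applies.
\end{proof}

For a $C^1$ function $g$, let $H_g(x,y)=(x+g(y),y)$.

\begin{defi}
A \emph{chain} of length $n$ on a non-empty open set $U\subset\R^2$ is a sequence of $C^1$ local diffeomorphisms $z_0,\dots,z_n:U\to\R^2$ with
\[
z_{i+1}=M_i\circ H_{g_i}\circ z_i,\qquad 0\le i<n,
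\]
where each $g_i$ is $C^1$ and each $M_i$ is analytic with Jacobian determinant $\pm1$. Let $t_i$ be the second coordinate of $z_i$. The chain is \emph{closed} if $dt_0\wedge dt_n=0$ throughout $U$.
\end{defi}

\begin{lem}\label{generic}
If a chain is closed and $dt_0,\dots,dt_{n-1}$ are pairwise linearly independent at $p$, then $g_i$ is analytic near $t_i(p)$ for $0<i<n$.
\end{lem}

\begin{proof}
There is nothing to prove for $n=1$. For $n\geq2$, use $w=z_1$ as the coordinate near $p$. Then $t_0$, being the second coordinate of $M_0^{-1}(w)$, is analytic. Put $v_i=g_i(t_i)$ for $0<i<n$, and $e=(1,0)$. The recursion $z_{i+1}=M_i(z_i+v_ie)$ expresses $z_i$ as an analytic function $Z_i(w,v_1,\dots,v_{i-1})$. With this substitution,
\[
dv_i\wedge dt_i=0\quad(0<i<n),\qquad dt_n\wedge dt_0=0
\]
is an analytic first-order system for $v=(v_1,\dots,v_{n-1})$.

We compute its symbol at $p$, for a covector $\zeta\ne0$ and $\theta\in\R^{n-1}$. Let $\Delta_i=\sum_l\theta_l\,\partial Z_i/\partial v_l$, let $\gamma_i$ be the second coordinate of $\Delta_i$, and put $\rho_i=\theta_i-g_i'(t_i)\gamma_i$. Since $dv_i=g_i'(t_i)\,dt_i$, the equation $A(\zeta)\theta=0$ is
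\begin{equation}\label{symbol}
\rho_i\,\zeta\wedge dt_i=0\quad(0<i<n),\qquad \gamma_n\,\zeta\wedge dt_0=0 .
\end{equation}
We have $\Delta_1=0$ and $\Delta_{i+1}=DM_i(DH_{g_i}\Delta_i+\rho_ie)$. Let $e_i=(Dz_i)^{-1}e$, which spans the kernel of $dt_i$. Since $DH_{g_i}e=e$, induction gives $\Delta_n=Dz_n\sum_i\rho_ie_i$. Hence
\[
\gamma_n=\sum_{0<i<n}\rho_i\,dt_n(e_i).
\]
Each coefficient $dt_n(e_i)$ is non-zero, because $dt_n$ is a non-zero multiple of $dt_0$.

If $\zeta$ is parallel to $dt_0$, then \eqref{symbol} gives $\rho_i=0$ for all $i$. Otherwise it gives $\gamma_n=0$ and $\rho_i=0$ for all but at most one $i$, so again all $\rho_i$ vanish. As $\gamma_i$ involves only $\theta_1,\dots,\theta_{i-1}$, we get $\theta=0$.

By Lemma~\ref{ell}, all $v_i$, and hence all $t_i$, are analytic in $w$. Since $v_i=g_i(t_i)$ and $dt_i\ne0$, each $g_i$ is analytic.
\end{proof}

Pairwise independence may fail in our application. The next lemma requires it only for the pairs that involve one chosen index.

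\begin{lem}\label{chain}
Let a chain on $U$ be closed, and let $0<m<n$. If $dt_m\wedge dt_i\ne0$ throughout $U$ for every $i\ne m$, then $g_m$ is analytic near $t_m(p)$ for some $p\in U$.
\end{lem}

\begin{proof}
We use induction on $n$. Shrink $U$ so that each of the finitely many continuous forms $dt_i\wedge dt_j$ vanishes either everywhere or nowhere. Choose a vanishing pair $i<j$ with $j-i$ minimal. Such a pair exists because the chain is closed, and neither of its indices is $m$. Fix $p\in U$. By Lemma~\ref{generic}, applied to $z_i,\dots,z_j$, the function $g_l$ is analytic near $t_l(p)$ for $i<l<j$. This finishes the proof if $i<m<j$, and in particular if $n=2$.

Otherwise $m\notin[i,j]$. Near $p$ we have $z_j=M\circ H_{g_i}\circ z_i$, where $M$ is analytic with Jacobian determinant $\pm1$. Since $dt_i\wedge dt_j=0$, the second coordinate of $M(x,y)$ is a function $\varphi(y)$, with $\varphi'\neq0$. Therefore
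\[
M(x,y)=\bigl(\kappa(y)x+\mu(y),\,\varphi(y)\bigr),\qquad \kappa=\pm1/\varphi' .
\]
This formula extends $M$ analytically to a horizontal strip. On that strip
\[
M\circ H_{g_i}=H_{\tilde g}\circ M,\qquad \tilde g=(\kappa g_i)\circ\varphi^{-1}.
\]
Replace the block $z_i,\dots,z_j$ by the single map $\tilde z=M\circ z_i$, whose second coordinate is $t_j$. We have
\[
\tilde z=(M\circ M_{i-1})\circ H_{g_{i-1}}\circ z_{i-1}\ \text{ if } i>0,\qquad
z_{j+1}=M_j\circ H_{g_j+\tilde g}\circ\tilde z\ \text{ if } j<n .
\]
The result is a shorter closed chain near $p$. In it $g_m$ and $t_m$ are unchanged, still have an interior index, and satisfy the hypothesis. The induction hypothesis completes the proof.
\end{proof}

\section{Characterizations by the BEWT}

We can now prove the main result.

\begin{thm}\label{main}
Let $X,Y\in\cR$, and suppose that at least one coordinate of $X$ is bounded below. Then $X$ and $Y$ have the same BEWT if and only if $X-E(X)$ and $Y-E(Y)$ have the same distribution. In particular, this equivalence holds for any two non-negative absolutely continuous vectors with finite means.
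\end{thm}

\begin{proof}
The `if' part is translation invariance. Suppose that the `only if' part fails. By Lemmas \ref{match}, \ref{normal} and \ref{C1}, there is a matched pair with all the properties listed in the last two lemmas. We derive a contradiction in five steps.

\medskip
\emph{Step 1: A map that preserves $\bF$.} Choose $c_0,d_0\in(0,\varepsilon)$ with $\bF_1(c_0)=\bF_2(d_0)$. The open set $\Omega=\{\bF>\bF_1(c_0)\}$ contains the origin and lies in $(-\infty,c_0)\times(-\infty,d_0)$. On $\Omega$ define
\[
\Phi(x,y)=\bigl(x-a(y),\ y+b(x-a(y))\bigr).
\]
By \eqref{shift}, $\bF(x,y)=\bG(x-a(y),y)=\bF(\Phi(x,y))$. Thus $\Phi$ maps $\Omega$ into itself. It is $C^1$, it fixes the origin, and $D\Phi(0,0)$ is the identity.

Write $(x_k,y_k)=\Phi^k(c,s)$, so that
\begin{equation}\label{orbit}
x_{k+1}=x_k-a(y_k),\qquad y_{k+1}=y_k+b(x_{k+1}),
\end{equation}
and
\begin{equation}\label{area}
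dx_k\wedge dy_k=dx_{k+1}\wedge dy_k=dc\wedge ds .
\end{equation}
If $0<c<c_0$ and $s<b(c)$, then $\bF(c,s)=\bF_1(c)$ by \eqref{flat}, so $(c,s)\in\Omega$. Let $V$ be the open set of such points at which $x_1>0$ and $y_1>0$. It contains $(0,c_0)\times\{0\}$, and
\begin{equation}\label{level}
\bF(x_k,y_k)=\bF_1(c)\quad\text{on }V,\qquad k\ge0 .
\end{equation}
On $V$ and for $k\geq1$ we have $0<y_1\le y_k<d_0$, and hence $a'(y_k)>0$ and $x_{k+1}\le x_k-a(y_1)$. So $x_k\to-\infty$ locally uniformly on $V$. By \eqref{level},
\begin{equation}\label{exit}
y_N=\psi(c)\qquad\text{whenever }x_N<0,
\end{equation}
where $\psi=\bF_2^{-1}\circ\bF_1:(0,c_0)\to(0,d_0)$ is strictly increasing.

\medskip
\emph{Step 2: Signs of the derivatives.} We claim that on $V$
\begin{equation}\label{signs}
\partial_sx_k\le0\le\partial_sy_k\quad(k\ge0),\qquad \partial_cy_k>0\quad(k\ge1).
\end{equation}
First, $\partial_sx_k\,\partial_sy_k\le0$. Otherwise, by \eqref{level}, $\bF$ would be constant along a short strictly increasing arc. By monotonicity it would be constant on the rectangle spanned by two nearby points of that arc. Since $\Phi^k$ is a local diffeomorphism, $\bF_1(c)$ would then be constant on an open subset of $V$, which is false.

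The first assertion in \eqref{signs} holds for $k=0$. If it holds for $k$, then $\partial_sx_{k+1}\le\partial_sx_k\le0$ by \eqref{orbit}. If $\partial_sx_{k+1}<0$, the product inequality gives $\partial_sy_{k+1}\ge0$. If $\partial_sx_{k+1}=0$, then $\partial_sy_{k+1}=\partial_sy_k\ge0$. This proves the first assertion. By \eqref{orbit}, it also gives $\partial_sy_{k+1}\le\partial_sy_k$.

For the second assertion, $\partial_cy_1=b'(x_1)>0$. Suppose that $\partial_cy_k>0$. If $\partial_sy_{k+1}=0$, then \eqref{area} gives $-\partial_sx_{k+1}\,\partial_cy_{k+1}=1$, so $\partial_cy_{k+1}>0$. If $\partial_sy_{k+1}>0$, then also $\partial_sy_k>0$. In that case the identity $dy_{k+1}\wedge dy_k=b'(x_{k+1})\,dc\wedge ds$ gives
\[
\partial_cy_{k+1}\,\partial_sy_k=b'(x_{k+1})+\partial_sy_{k+1}\,\partial_cy_k>0 .
\]
This proves \eqref{signs}.

\medskip
\emph{Step 3: The functions $a$ and $b$ are analytic on dense open sets.} On $V\cap\{s>0\}$ we have $dx_1=dc-a'(s)\,ds$ with $a'(s)>0$. Hence $dx_1\wedge dx_0\ne0$. Identify each $2$-form with its coefficient of $dc\wedge ds$. By \eqref{signs} and \eqref{orbit},
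\begin{equation}\label{trans}
\begin{aligned}
dx_1\wedge dy_k&=\partial_sy_k+a'(s)\,\partial_cy_k>0, && k\ge0,\\
dx_1\wedge dx_{k+1}&=-\sum_{l=1}^ka'(y_l)\,dx_1\wedge dy_l<0, && k\ge1 .
\end{aligned}
\end{equation}
Fix $c_*\in(0,c_0)$. Take a small open set $U\subset V\cap\{s>0\}$ close to $(c_*,0)$, and $N$ with $x_N<0$ on $U$. Put
\[
t_{2k}=x_k,\qquad t_{2k+1}=y_k,\qquad z_0=(y_0,x_0),\qquad z_i=(t_{i-1},t_i)\quad(1\le i\le2N+1).
\]
This is a chain. Each $M_i$ exchanges the coordinates, $g_0=0$, $g_i=-a$ for odd $i$, and $g_i=b$ for even $i>0$. The chain is closed by \eqref{exit}. By \eqref{trans}, Lemma~\ref{chain} applies with $m=2$. So $b$ is analytic near some point of $x_1(U)$, and such points can be found arbitrarily close to $c_*$.

Let $\Sigma_b$ be the set of points of $(-\infty,c_0)$ at which $b$ is not analytic. We have shown that this relatively closed subset of $[0,c_0)$ is nowhere dense. The hypotheses are symmetric in the two coordinates, so the corresponding set $\Sigma_a\subset[0,d_0)$ is also nowhere dense.

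\medskip
\emph{Step 4: An orbit from the line $s=0$ that avoids $\Sigma_a$ and $\Sigma_b$ after its start.} For $j\ge1$ let
\[
C_j=\{c\in(0,c_0):\ x_j(c,0)\ge0,\ \partial_cx_j(c,0)=0\}.
\]
These sets are closed in $(0,c_0)$, and by Step 1 they form a locally finite family. They are pairwise disjoint, because
\[
\partial_cx_{j+1}=\partial_cx_j-a'(y_j)\,\partial_cy_j<\partial_cx_j,\qquad j\ge1 .
\]
None of them equals $(0,c_0)$, because $D\Phi^j(0,0)$ is the identity and so $\partial_cx_j(c,0)\to1$ as $c\downarrow0$. Since $(0,c_0)$ is connected, their union is a proper closed subset. Choose an open interval $I$ in its complement, and $N$ with $x_N(c,0)<0$ on $I$, shrinking $I$ if necessary.

For $j\geq1$, the function $x_j(\cdot,0)$ has a non-zero derivative at every point of $I$ where it is non-negative. So the preimage of $\Sigma_b$ under this function is closed and nowhere dense in $I$. By \eqref{signs}, the same is true of the preimage of $\Sigma_a$ under $y_j(\cdot,0)$. Hence there is $c_1\in I$ with
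\[
x_j(c_1,0)\notin\Sigma_b,\qquad y_j(c_1,0)\notin\Sigma_a,\qquad 1\le j\le N .
\]

\medskip
\emph{Step 5: The contradiction.} By \eqref{orbit}, $y_N$ is computed from $(x_1,y_0)$ by evaluating $b$ at $x_1,\dots,x_N$ and $a$ at $y_1,\dots,y_{N-1}$. By Step 4, $y_N=\Psi(x_1,y_0)$ with $\Psi$ analytic on a disc about $(c_1,0)$. Near this point \eqref{exit} reads
\[
\Psi(c-a(s),s)=\psi(c).
\]
For $s<0$ we have $a(s)=0$, so $\Psi(c,s)=\psi(c)$. By analyticity, $\Psi$ does not depend on its second argument anywhere in the disc. Hence $\psi(c_1-a(s))=\psi(c_1)$ for small $s>0$. This is impossible, since $a(s)>0$ and $\psi$ is strictly increasing.
\end{proof}

\begin{rem}
If both marginals are known to start at zero, the translation is fixed, and Theorem~\ref{main} contains Theorem 4.2 of \citet{sb26}. Example~\ref{exunb} shows that the lower bound cannot be removed. Example~\ref{exsing} shows that the condition on increasing curves cannot be removed, even for just one of the two vectors. We do not classify the exceptional pairs outside these hypotheses.
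\end{rem}

Theorem 4.1 of \citet{sb26} shows that under independence the BEWT reduces to the marginal EWTs $W_1$ and $W_2$. By Examples \ref{exsing} and \ref{exunb} the converse is false in general. It is true in our setting.

\begin{cor}
Let $X\in\cR$ have a coordinate that is bounded below. Then $X_1$ and $X_2$ are independent if and only if $W_{12}(u_1,u_2)=W_1(u_1)$ and $W_{21}(u_1,u_2)=W_2(u_2)$ on $(0,1)^2$.
\end{cor}

\begin{proof}
Let $Y$ have independent coordinates and the marginals of $X$. Then $Y\in\cR$ by Fubini's theorem, and its BEWT is $(W_1,W_2)$. Apply Theorem~\ref{main}.
\end{proof}

In dimension $d\ge2$, define the $i$th component of the transform at $u\in(0,1)^d$ as the EWT, at $u_i$, of $X_i$ given $X_j>Q_j(u_j)$ for all $j\ne i$. It is left undefined when this event has probability zero. Equality of two transforms includes equality of their domains.

\begin{cor}
If two non-negative absolutely continuous vectors in $\R^d$ with finite means have the same transform, then their distributions differ by a translation.
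\end{cor}

\begin{proof}
The case $d=2$ is Theorem~\ref{main}, and we proceed by induction. Translate the two vectors $X$ and $Y$ so that they remain non-negative and have the same mean. By Lemma~\ref{uni}, corresponding conditional laws agree after centering. Letting some levels $u_j$ decrease to zero, we see that this remains true when the corresponding conditions are omitted. By the induction hypothesis, corresponding proper subvectors of $X$ and $Y$ have the same law.

Fix $x_3,\dots,x_d$ such that $\{X_j>x_j,\ j\ge3\}$ has positive probability. The corresponding event for $Y$ has the same probability. Conditionally on these events, $(X_1,X_2)$ and $(Y_1,Y_2)$ are non-negative and absolutely continuous, and they have the same marginals and the same BEWT. By Theorem~\ref{main} they have the same law. Thus the survival functions of $X$ and $Y$ coincide.
\end{proof}

\section{Consistency of the weighted empirical BEWT}

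Let $X$ be non-negative with continuous marginals and finite means. Let $P_n$ be the distribution that gives mass $\omega_k/\sum_{l\le n}\omega_l$ to the non-negative observation $(X_{1k},X_{2k})$, $k\le n$, where $\omega_k>0$. The estimator $\widehat W_{12,n}(\cdot,u_2)$ of \citet{sb26} is the EWT of the first coordinate under $P_n$, given that the second exceeds its empirical quantile $\widehat Q_{2,n}(u_2)$. We set it to zero if no observation does so. The level $u_2=0$ will mean that no condition is imposed.

Their Theorem 5.2 gives convergence in probability for fixed $u_1$, uniformly over $u_2\in[\epsilon,1-\epsilon]$. It assumes bounded weights, moments of order greater than one, strict monotonicity, and uniform convergence of the conditional empirical distribution functions. A direct argument, of the kind familiar in one dimension, gives more under weaker conditions.

\begin{ass}\label{lln}
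Almost surely, $P_n$ converges weakly to the law of $X$, and its mean converges to $E(X)$.
\end{ass}

By the strong law, this holds if the weighted observations are independent and identically distributed, $E(\omega_1)<\infty$, and $P(X\in A)=E[\omega_1\mathbf 1_A(X_{11},X_{21})]/E(\omega_1)$ for all Borel sets $A$.

\begin{thm}
Let $X$ be non-negative with continuous marginals and finite means, let Assumption~\ref{lln} hold, and let $K\subset[0,1)$ be compact. Then the following hold almost surely.
\begin{enumerate}
\item[(a)] $\displaystyle\sup_{u_2\in K}\int_0^1|\widehat W_{12,n}(u_1,u_2)-W_{12}(u_1,u_2)|\,du_1\to0$.
\item[(b)] If $Q_{12}(\cdot,u_2)$ is continuous on $(0,1)$ for each $u_2\in K$, then $\widehat W_{12,n}\to W_{12}$ uniformly on $[\epsilon,1)\times K$ for every $\epsilon\in(0,1)$.
\item[(c)] If, in addition to the condition in (b), $Q_{12}(0+,u_2)=0$ for each $u_2\in K$, then the convergence is uniform on $(0,1)\times K$.
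\end{enumerate}
The corresponding statements hold for $\widehat W_{21,n}$.
\end{thm}

\begin{proof}
Fix an outcome for which Assumption~\ref{lln} holds. Let $v_n\to v$ in $K$, possibly along a subsequence. By compactness it suffices to show that both $\widehat W_{12,n}(\cdot,v_n)$ and $W_{12}(\cdot,v_n)$ converge to $W=W_{12}(\cdot,v)$ in the required sense.

Since $F_2$ is continuous, its empirical version converges uniformly. Hence $F_2(\widehat Q_{2,n}(v_n))\to v$, where $\widehat Q_{2,n}(0)=-\infty$. For each $\eta>0$, the empirical conditioning event therefore lies eventually between $\{F_2(x_2)>v+\eta\}$ and $\{F_2(x_2)\ge v-\eta\}$. On these two fixed sets, the $P_n$-integrals of $x_1$ and of bounded continuous functions of $x_1$ converge. Letting $\eta\downarrow0$ shows that the empirical conditional laws converge weakly, together with their means, to the true conditional law at level $v$. By dominated convergence, so do the true conditional laws at the levels $v_n$.

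Let $R_n$ and $T_n$ be the quantile functions and EWTs of either sequence, and let $R=Q_{12}(\cdot,v)$. Then $R_n\to R$ at continuity points of $R$, and in $L^1(0,1)$ by Scheff\'e's lemma. By \eqref{ewt},
\[
|T_n(p)-W(p)|\le\|R_n-R\|_{L^1}+|R_n(p)-R(p)| .
\]
Integration gives (a). If $R$ is continuous, monotonicity makes $R_n\to R$ uniform on compact subsets of $(0,1)$, and so $T_n\to W$ uniformly there. For $p\ge1-\eta$ we have $0\le T_n(p)\le T_n(1-\eta)\to W(1-\eta)$, and $W(1-)=0$. This gives (b). For $p\le\eta$ we have $0\le R_n(p)\le R_n(\eta)\to R(\eta)$, which gives (c) when $R(0+)=0$.
\end{proof}

\begin{rem}
If the convergence in Assumption~\ref{lln} holds only in probability, then passing to almost surely convergent subsequences gives (a)--(c) in probability.
\end{rem}

\begin{thebibliography}{99}

\bibitem[Arnold et~al.(1999)]{acs99}
Arnold, B.~C., Castillo, E., and Sarabia, J.~M. (1999). \emph{Conditional Specification of Statistical Models}. Springer, New York.

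\bibitem[Fern\'andez-Ponce et~al.(1998)]{fp98}
Fern\'andez-Ponce, J.~M., Kochar, S.~C., and Mu\~noz-P\'erez, J. (1998). Partial orderings of distributions based on right-spread functions. \emph{Journal of Applied Probability}, 35, 221--228.

\bibitem[J\'arai(2005)]{ja05}
J\'arai, A. (2005). \emph{Regularity Properties of Functional Equations in Several Variables}. Springer, New York.

\bibitem[Lakhani(2025)]{la25}
Lakhani, J.~N. (2025). Extending the accelerated failure conditionals model to location-scale families. arXiv:2511.17463.

\bibitem[Lando and Legramanti(2023)]{ll23}
Lando, T. and Legramanti, S. (2023). Bootstrap-based tests for the total time on test and the excess wealth orders. arXiv:2310.13339.

\bibitem[Morrey(1958)]{mo58}
Morrey, C.~B., Jr. (1958). On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations. Part I: Analyticity in the interior. \emph{American Journal of Mathematics}, 80, 198--218.

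\bibitem[Morrey(1966)]{mo66}
Morrey, C.~B., Jr. (1966). \emph{Multiple Integrals in the Calculus of Variations}. Springer, Berlin.

\bibitem[Nair and Sankaran(2014)]{ns14}
Nair, N.~U. and Sankaran, P.~G. (2014). Characterizations and time-dependent association measures for bivariate Schur-constant distributions. \emph{Brazilian Journal of Probability and Statistics}, 28, 409--423.

\bibitem[Pirio(2002)]{pi02}
Pirio, L. (2002). Abelian functional equations, planar web geometry and polylogarithms. arXiv:math/0212146.

\bibitem[Shaked and Shanthikumar(1998)]{ss98}
Shaked, M. and Shanthikumar, J.~G. (1998). Two variability orders. \emph{Probability in the Engineering and Informational Sciences}, 12, 1--23.

\bibitem[Shifna and Sunoj(2026)]{shs26}
Shifna, P.~R. and Sunoj, S.~M. (2026). A conditional quantile approach to vector-valued bivariate Lorenz surfaces: Properties and applications. arXiv:2607.19780.

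\bibitem[Stein(1970)]{st70}
Stein, E.~M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

\bibitem[Sunoj and Babu(2026)]{sb26}
Sunoj, S.~M. and Babu, A. (2026). A new bivariate excess wealth transform based on conditional random variables. arXiv:2610.32327.

\bibitem[Suris(1989)]{su89}
Suris, Yu.~B. (1989). Integrable mappings of the standard type. \emph{Functional Analysis and Its Applications}, 23, 74--76.

\bibitem[Vineshkumar and Nair(2019)]{vn19}
Vineshkumar, B. and Nair, N.~U. (2019). Bivariate quantile functions and their applications to reliability modelling. \emph{Statistica}, 79(1).

\end{thebibliography}
\end{document}
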